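\documentclass[runningheads,a4paper,envcountsame,11pt]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\ff}{\bm{f}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
\newcommand{\pp}{\bm{p}}
\newcommand{\qq}{\bm{q}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}
\title{Resource Allocation Game on Social Networks: No-Regret Learning and Equilibrium Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No-Regret Learning and Equilibrium Selection}
\institute{}
\maketitle

\begin{abstract}
In the resource allocation game of Lee, Livanos, Mehta and Sundaram, agents with private, asymmetric preferences divide their time among their neighbors, and each pair meets for the smaller of its two proposals. Every feasible allocation is the outcome of a Nash equilibrium. We show that, for generic endowments, learning and small mistakes both select the same one.

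We assume that time is divisible and that utilities are strictly increasing, strictly concave and differentiable. On every network, and for all endowments outside finitely many hyperplanes, exactly one allocation is \emph{risk-balanced}, a condition that applies risk dominance to each edge. A no-regret rule, in which each agent counts how often each neighbor offered her more than she proposed, converges to this allocation in the last iterate, under simultaneous play and from any positive initial counts. The same allocation is the limit of all equilibria of the game with small, independent, atomless trembles, whatever their distributions. If the two ends of every edge value it within a factor $\kappa$ of each other, its welfare is at least $1/\kappa$ of the optimum, and this is tight. In particular it is optimal in symmetric games.

For arbitrary endowments, the rule converges almost surely to a deterministic limit when proposals are compared with noise. For bounded degrees and endowments, and Lipschitz, strongly concave utilities, a discounted noisy variant is approximately risk-balanced on average after a number of rounds that does not depend on the number of agents.
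\end{abstract}

\section{Introduction}\label{sec:intro}

A tie between two people lasts only if both give it time, and each has a fixed amount of time to give. \citet{LLMS18} built a game around these two facts. Agents on a network propose meeting times to their neighbors, subject to a budget, and each pair meets for the smaller of its two proposals. They showed that sequential best responses reach a Nash equilibrium when time comes in multiples of a fixed unit, that simultaneous best responses can cycle, and that the Price of Anarchy is unbounded. They also asked whether equilibria withstand small changes in the proposals, and what welfare one should expect at the equilibrium that is reached. They closed by suggesting that the strength of a tie should respond to reciprocation.

One feature of the game stands in the way of these questions. Nobody can lengthen a meeting on her own, so \emph{every} feasible allocation of time is the outcome of a Nash equilibrium. Convergence to equilibrium therefore says nothing about who ends up spending time with whom. This leads us to ask:

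\begin{center}
\emph{When every allocation of time is an equilibrium, which one should we expect to see?}
\end{center}

Think of a researcher who has ten hours a week for three collaborators. She knows neither their preferences nor their other commitments. Each week she learns one thing about each of them: whether it was she or the collaborator who wanted the shorter meeting. Offering more time helps only in the first case. So she keeps a tally of those weeks, and plans the next week as though each collaborator's importance were multiplied by his tally. Her collaborators do the same, as do theirs. We show that, for strictly concave differentiable utilities and generic endowments, such a network settles down, and that the place where it settles does not depend on where it started.

\subsection{Our Technical Contributions}

Player $i$ has endowment $\beta_i$ and obtains utility $v_{ij}(x_{ij})$ from spending time $x_{ij}$ with her neighbor $j$. Throughout, time is divisible and each $v_{ij}$ is non-negative, strictly increasing, strictly concave and differentiable. We assume no relation between $v_{ij}$ and $v_{ji}$.

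We call an allocation \emph{risk-balanced} if there are prices of time $\lambda_i\ge0$, equal to zero for players with time left over, such that on every edge
\[
\frac{\lambda_i}{v'_{ij}(x_{ij})}+\frac{\lambda_j}{v'_{ji}(x_{ij})}\ \ge\ 1,
\qquad\text{with equality if }x_{ij}>0 .
\]
Offering $j$ an extra instant costs $i$ the amount $\lambda_i$, and pays $v'_{ij}$ if $j$ matches it. The first fraction is thus the probability of being matched at which $i$ breaks even. When the two break-even probabilities sum to one, neither the longer nor the shorter meeting is risk dominant in the sense of \citet{HS88}.

Our main result concerns \emph{nondegenerate} games (Definition~\ref{def:nondeg}). These include all games whose endowments lie outside finitely many hyperplanes. They also include, for arbitrary endowments, all games on connected non-bipartite networks with infinite marginal utility at zero. We call the tallying rule above the \emph{reciprocation dynamics}.

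\begin{theorem}[Informal]
The reciprocation dynamics has no regret. A nondegenerate game has exactly one risk-balanced allocation $\xx^\star$, and under simultaneous play the meeting times converge to $\xx^\star$ from all positive initial tallies.
\end{theorem}

The proof (Section~\ref{sec:main}) uses no potential function. We take the upper and lower limits of all the normalized tallies, and show that conservation of time forces a family of inequalities between them to be tight. If the price of time of some player kept oscillating, tightness would then produce two disjoint groups of players with exactly the same total endowment.

Next we turn to stability (Section~\ref{sec:trembles}). Suppose that a small part of each player's time is scattered at random.

\begin{theorem}[Informal]
In a nondegenerate game, as independent atomless trembles vanish, the outcomes of all Nash equilibria converge to $\xx^\star$. The trembles may have any distributions, and these may differ between players.
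\end{theorem}

So all equilibrium outcomes but one are destroyed by arbitrarily small mistakes. The welfare of the survivor is controlled by the asymmetry of preferences alone (Section~\ref{sec:poa}).

\begin{theorem}[Informal]
If $v_{ij}\le\kappa v_{ji}$ for all neighbors $i,j$, every risk-balanced allocation has at least $1/\kappa$ of the optimal welfare. The bound is tight.
\end{theorem}

Uniqueness can fail in degenerate games (Example~\ref{ex:cycle}). However, if proposals are compared with noise, the dynamics converges almost surely to a deterministic limit for all endowments (Section~\ref{sec:noisy}). For bounded degrees and endowments, and Lipschitz, strongly concave utilities, a discounted version of the noisy dynamics has average error $\eps$ per edge after $\mathrm{poly}(1/\eps)$ rounds, however large the network is (Section~\ref{sec:rate}).

\subsection{Related Work}

Besides \citet{LLMS18}, the closest work is that of \citet{AH12}. Their concave minimum effort games are the case $v_{ij}=v_{ji}$. They refine Nash equilibrium by letting pairs deviate together, and prove convergence of bilateral best responses and a tight Price of Anarchy of $2$. Our players act alone and may have asymmetric preferences, and in the symmetric case the selected allocation is optimal. Other models of weighted network formation under budgets are studied by \citet{BD09} and \citet{Bau21}. \citet{FCL26} use perturbations to refine coalitional stability in constrained weighted networks.

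Selection by noise is well understood in the minimum effort game of \citet{VBB90}, where each player picks one effort level at a given cost. \citet{MS96} observed that this game has a potential. \citet{CG98} obtained a unique prediction from trembles, and \citet{AGH01} from logit choice. Our model of trembles follows Carlsson and Ganslandt. The fact that drives it, that the probabilities of being the lower of two proposals sum to one, is akin to the belief constraint of \citet{SS12} in global games. \citet{FMP03} prove limit uniqueness for supermodular global games, where the selection may depend on the noise unless there is a suitable potential. In our game strategies are multidimensional, the cost of time is endogenous, a player's ties compete with one another, and no potential is known.

Uncoupled dynamics cannot reach equilibrium in all games \citep{HM03}. Positive results typically need a potential, supermodularity \citep{MR90} or variational stability \citep{MZ19}, and following the regularized leader can fail to converge even with a potential \citep{APPS26}. Our rule follows the leader on surrogate payoffs, an idea used by \citet{HAK07}. Its regret bound comes from the be-the-leader argument of \citet{KV05}, and our welfare bound is a smoothness argument in the style of \citet{Rou15}.

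Mathematically, risk balance is a market-clearing condition of the kind found in two-sided matching with imperfectly transferable utility \citep{DG85,GKW19}, although our networks need not be bipartite and nothing is transferred. The dynamics is accordingly related to t\^atonnement under gross substitutes \citep{ABH59,McK60}. \citet{FGLT26} analyze decentralized price adjustment in trading networks, where quasilinear utilities supply a convex potential. Comparing upper and lower limits is a technique we borrow from differential equations \citep{HHG85,BP87}. We are not aware of an earlier selection theorem, or an earlier last-iterate theorem for no-regret learning, for the asymmetric resource allocation game.

\medskip
Section~\ref{sec:prelim} defines the game, the solution concept and the dynamics. Section~\ref{sec:conv} contains the convergence results, and Section~\ref{sec:prop} treats stability and welfare. Section~\ref{sec:concl} lists limitations and open problems. Proofs that are not in the text are in the appendix.

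\section{Preliminaries}\label{sec:prelim}

\subsection{Game Model}

The players are the vertices of a finite simple graph $G=(V,E)$ with no isolated vertex. An \emph{arc} is an ordered pair $(i,j)$ of neighbors, and $\CN_i$ is the set of neighbors of $i$. Player $i$ has endowment $\beta_i>0$ and chooses her proposals from
\[
\CF_i=\Big\{\ff_i\in\mathbb{R}_{\ge0}^{\CN_i}\ :\ \sum_{j}f_{ij}\le\beta_i\Big\}.
\]
The agreed time on an edge is $f^*_{ij}=\min\{f_{ij},f_{ji}\}$, and the utility of $i$ is $u_i(\ff)=\sum_{j}v_{ij}(f^*_{ij})$. In the notation of \citet{LLMS18}, $v_{ij}=w_{ij}u_{ij}$.

\medskip\noindent\textbf{Standing assumption.} Each $v_{ij}:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and strictly concave, and is differentiable on $(0,\infty)$.

\medskip
We allow $v'_{ij}(0)=\infty$, and so it is convenient to work with $c_{ij}=1/v'_{ij}$. This function is finite, continuous and strictly increasing on $[0,\infty)$, with $c_{ij}(0)\ge0$. An edge is \emph{steep} if $c_{ij}(0)=c_{ji}(0)=0$, as happens for square-root utilities.

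An \emph{allocation} is a profile $\xx$ with $\xx_i\in\CF_i$ and $x_{ij}=x_{ji}$ on every arc. Every allocation is a Nash equilibrium, since each player already accepts all that she is offered. The social welfare is $SW(\ff)=\sum_iu_i(\ff)$, and $OPT$ is its maximum.

\begin{definition}[Nondegenerate Game]\label{def:nondeg}
Two disjoint nonempty sets $I,J\subseteq V$ form a \emph{tied pair} if $\sum_{i\in I}\beta_i=\sum_{j\in J}\beta_j$ and every steep edge with an end in $I\cup J$ joins $I$ to $J$. A game is \emph{nondegenerate} if it has no tied pair.
\end{definition}

For any network and utilities, the game is nondegenerate when $\bm\beta$ avoids the finitely many hyperplanes $\sum_I\beta_i=\sum_J\beta_j$. If $G$ is connected and all edges are steep, a tied pair must be a bipartition of $G$. A single triangle then makes the game nondegenerate for all endowments, including equal ones.

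\subsection{Risk-Balanced Allocations}

Let $\om\in\mathbb{R}_{\ge0}^{\CN_i}$. We say that $\yy\in\CF_i$ is \emph{optimal for} $\om$ if it maximizes $\sum_j\omega_jv_{ij}(y_j)$. By the Karush--Kuhn--Tucker conditions, this holds exactly when some $\lambda\ge0$ satisfies
\begin{equation}\label{eq:kkt}
\omega_j\le\lambda\,c_{ij}(y_j)\quad\text{for all }j,\quad\text{with equality if }y_j>0,
\end{equation}
and $\lambda=0$ if $\sum_jy_j<\beta_i$.

For $\om\ne0$ the optimal vector is unique. We call it the \emph{demand} $D_i(\om)=(D_{ij}(\om))_j$. It uses all of $\beta_i$, vanishes where $\omega_j=0$, is continuous in $\om\neq0$, and is unchanged when $\om$ is rescaled. Its multiplier, the \emph{price} $\lambda_i(\om)$, is unique and positive. For $\om=0$ every strategy is optimal, and we put $\lambda_i(0)=0$. The next lemma says that a player's neighbors are substitutes.

\begin{lemma}\label{lem:subs}
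Let $\om,\om'\ne0$ have demands $\yy,\yy'$ and prices $\lambda,\lambda'$ for player $i$.
\begin{enumerate}
\item[(a)] If $\om\le\om'$, then $\lambda\le\lambda'$.
\item[(b)] If $\om\le\om'$ and $\omega_j=\omega'_j$, then $y_j\ge y'_j$.
\item[(c)] If $\om\le\om'$ and $\lambda=\lambda'$, then $\yy=\yy'$, and $\omega_j=\omega'_j$ whenever $y_j>0$.
\item[(d)] If $s_j\in[-1,1]$ and $s_j(\omega'_j-\omega_j)=|\omega'_j-\omega_j|$ for all $j$, then $\sum_js_j(y'_j-y_j)\ge0$.
\end{enumerate}
\end{lemma}

A \emph{share vector} $\pp$ assigns a number $p_{ij}\ge0$ to each arc, with $p_{ij}+p_{ji}=1$. We write $\pp_i=(p_{ij})_{j\in\CN_i}$. One should read $p_{ij}$ as the probability that $i$, and not $j$, limits their meeting.

\begin{definition}[Risk Balance]\label{def:rb}
A share vector $\pp$ \emph{supports} an allocation $\xx$ if $\xx_i$ is optimal for $\pp_i$ for every player $i$. An allocation is \emph{risk-balanced} if some share vector supports it.
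\end{definition}

This agrees with the condition in the introduction. In one direction, add \eqref{eq:kkt} for the two ends of an edge. In the other, choose non-negative $p_{ij}\le\lambda_ic_{ij}(x_{ij})$ and $p_{ji}\le\lambda_jc_{ji}(x_{ij})$ with sum one. Note that a share vector supports at most one allocation, because every edge has an end $i$ with $\pp_i\ne0$.

\subsection{Reciprocation Dynamics}

Each player keeps a count $P_{ij}(t)$ for each neighbor. The initial counts $P_{ij}(1)>0$ are arbitrary. In round $t=1,2,\dots$ all players simultaneously propose
\[
\ff_i(t)=D_i(\bm P_i(t)),
\]
and then update $P_{ij}(t+1)=P_{ij}(t)+b_{ij}(t)$, where
\[
b_{ij}(t)=
\begin{cases}
1&\text{if }f_{ij}(t)<f_{ji}(t),\\
1/2&\text{if }f_{ij}(t)=f_{ji}(t),\\
0&\text{if }f_{ij}(t)>f_{ji}(t).
\end{cases}
\]
In the language of \citet{LLMS18}, the count grows by one whenever $j$ is in the winning set of $i$. The product $P_{ij}(t)w_{ij}$ acts as a tie strength that responds to reciprocation, while the true preferences stay fixed. A player needs no information about the network or about other players' utilities. We write $\pp(t)=\bm P(t)/t$. Since $b_{ij}(t)+b_{ji}(t)=1$, every limit point of $\pp(t)$ is a share vector.

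\section{Convergence Analysis and Results}\label{sec:conv}

We first check that the rule is sensible for an individual player, and then prove the main theorem. The last two subsections cover all endowments by adding noise. The missing proofs are in Appendix~\ref{app:conv}.

\subsection{The Dynamics Has No Regret}

For all $a,z\ge0$ and $b\in[0,1]$,
\begin{equation}\label{eq:lin}
v_{ij}(\min\{a,z\})\le b\,v_{ij}(a)+(1-b)\,v_{ij}(z).
\end{equation}
Equality holds for $a=f_{ij}(t)$, $z=f_{ji}(t)$ and $b=b_{ij}(t)$. So the right side gives an upper bound on the payoff of round $t$ that is exact at the strategy played, and our rule maximizes the sum of these bounds over the past rounds, together with an initial term.

\begin{lemma}\label{lem:regret}
For each player $i$ there is a non-negative function $\Reg_i(T)=o(T)$, depending only on her own utilities, endowment and initial counts, with the following property. Whatever her neighbors propose, for all $\yy\in\CF_i$,
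\begin{align*}
\sum_{t\le T}\big(u_i(\yy,\ff_{-i}(t))-u_i(\ff(t))\big)
&\le\sum_{t\le T}\sum_jb_{ij}(t)\big(v_{ij}(y_j)-v_{ij}(f_{ij}(t))\big)\\
&\le\Reg_i(T).
\end{align*}
\end{lemma}

Absence of regret selects nothing by itself, since repeating any allocation forever has zero regret.

\subsection{Convergence in Simultaneous Play}\label{sec:main}

\begin{theorem}[Convergence and Selection]\label{thm:main}
A nondegenerate game has exactly one risk-balanced allocation $\xx^\star$. From all positive initial counts, the reciprocation dynamics satisfies $\ff^*(t)\to\xx^\star$, and every limit point of the proposals $\ff(t)$ is a Nash equilibrium.
\end{theorem}

We study the set of all limit points of $\pp(t)$. For a nonempty compact set $K$ of share vectors, write
\[
\ov p_{ij}=\max_{\qq\in K}q_{ij},\qquad \un p_{ij}=\min_{\qq\in K}q_{ij},
\qquad\text{so that}\quad \ov p_{ij}+\un p_{ji}=1 .
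\]

\begin{definition}[Self-Correcting Set]
The set $K$ is \emph{self-correcting} if the following hold for all $\qq\in K$.
\begin{enumerate}
\item[(S1)] If $\qq_j=0$, then $\sum_{i\in\CN_j}D_{ij}(\qq_i)\le\beta_j$.
\item[(S2)] If $q_{ij}=\ov p_{ij}>0$ and $\qq_j\ne0$, then $D_{ij}(\qq_i)\le D_{ji}(\qq_j)$.
\end{enumerate}
\end{definition}

The first condition says that a player who almost never limits a meeting is not being offered more time than she has. The second says that a share can reach its peak only while its owner is making the lower proposal.

\begin{lemma}\label{lem:limit}
The set of limit points of $\pp(t)$ is self-correcting.
\end{lemma}

The next lemma is the heart of the argument.

\begin{lemma}\label{lem:rigid}
Let $K$ be a self-correcting set in a nondegenerate game. Then there is one allocation that is supported by every $\qq\in K$, and the set $\{i:\qq_i\ne0\}$ is the same for all $\qq\in K$.
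\end{lemma}

Here is the idea. By (S2) and substitutability, what $i$ demands from $j$ at her upper shares is at most what $j$ demands from $i$ at her lower shares. Leaving aside players whose shares vanish, both sides add up to $\sum_i\beta_i$, so all these inequalities are equalities. It follows that when one player's price is at its peak, her partners' prices are at their troughs, their partners' prices are at their peaks, and so on. The players at a peak and those at a trough then spend all their time with each other, so they form a tied pair.

The limit of $\pp(t)$ does not determine the proposals of a player whose shares tend to zero. We show separately that she learns to accept what she is offered.

\begin{lemma}\label{lem:slack}
Fix a player $j$. Suppose that $f_{ij}(t)\to x_{ij}$ for all $i\in\CN_j$, where $\sum_ix_{ij}\le\beta_j$. Then $\liminf_tf_{ji}(t)\ge x_{ij}$ for all $i\in\CN_j$.
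\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:limit} and~\ref{lem:rigid}, all limit points $\qq$ of $\pp(t)$ support one allocation $\xx^\star$ and have the same set $A=\{i:\qq_i\ne0\}$. Continuity of demand gives $\ff_i(t)\to\xx^\star_i$ for $i\in A$. All neighbors of a player $j\notin A$ lie in $A$, so Lemma~\ref{lem:slack} applies to $j$. Hence $\ff^*(t)\to\xx^\star$.

Let $\ff$ be a limit point of the proposals, and $\qq$ a limit point of the shares. At $\ff$, a player outside $A$ accepts all that she is offered, so she is best-responding. For $i\in A$ and $j\in\CN_i$, either $f_{ij}=f_{ji}$, or else $f_{ij}<f_{ji}$, $j\notin A$ and $q_{ij}=1$. In both cases \eqref{eq:lin}, with $b=q_{ij}$ and $z=f_{ji}$, is exact at $a=f_{ij}$. So a deviation to $\yy$ gains at most $\sum_jq_{ij}(v_{ij}(y_j)-v_{ij}(x^\star_{ij}))\le0$.

Finally, let $\pp$ support $\xx$ and let $\pp'$ support $\xx'$. The set $\{\pp,\pp'\}$ is self-correcting: (S1) holds because allocations are feasible, and (S2) because they are symmetric. By Lemma~\ref{lem:rigid}, $\pp$ and $\pp'$ support a common allocation, so $\xx=\xx'$.\qed
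\end{proof}

If some players depart from the prescribed proposals in finitely many rounds, the effect is only to restart the dynamics from other counts. The network therefore returns to $\xx^\star$. The next example shows that nondegeneracy cannot simply be dropped.

\begin{example}\label{ex:cycle}
Take a cycle on the players $1,2,3,4$, with unit endowments, $v_{i,i+1}(a)=2\sqrt a$ and $v_{i+1,i}(a)=\sqrt a$, indices taken modulo $4$. Let $x_{12}=x_{34}=s$ and $x_{23}=x_{41}=1-s$. Give the odd players price $\lambda$ and the even players price $\lambda'$. The conditions for risk balance become
\[
\lambda+2\lambda'=s^{-1/2},\qquad \lambda'+2\lambda=(1-s)^{-1/2}.
\]
They have a non-negative solution for every $s\in[1/5,4/5]$.
\end{example}

\subsection{Convergence with Noisy Comparisons}\label{sec:noisy}

Suppose that a pair may misjudge who limited the meeting. A \emph{noise function} is a continuous, strictly increasing $H:\mathbb{R}\to(0,1)$ with $H(-d)=1-H(d)$. In the \emph{noisy dynamics}, conditionally on the past, $(b_{ij}(t),b_{ji}(t))$ equals $(1,0)$ with probability $H(f_{ji}(t)-f_{ij}(t))$, and equals $(0,1)$ otherwise.

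\begin{theorem}\label{thm:noisy}
For every game, degenerate or not, and every noise function $H$, exactly one positive share vector $\pp^H$ satisfies
\begin{equation}\label{eq:fix}
p_{ij}=H\big(D_{ji}(\pp_j)-D_{ij}(\pp_i)\big)\quad\text{on all arcs}.
\end{equation}
From all positive initial counts, the noisy dynamics almost surely satisfies $\ff_i(t)\to D_i(\pp^H_i)$ for all $i$. If $H_k(d)\to1$ for every $d>0$, then all limit points of the corresponding agreed allocations are risk-balanced.
\end{theorem}

\subsection{A Rate Independent of the Size of the Network}\label{sec:rate}

To obtain a rate we let the players discount old rounds. In this subsection we assume that degrees are at most $\Delta$, that $\beta_i\le1$, and that for some $M,\mu>0$,
\begin{equation}\label{eq:regular}
v'_{ij}(a)\le M,\qquad v'_{ij}(a)-v'_{ij}(a')\ge\mu(a'-a)\qquad(0\le a\le a'\le1).
\end{equation}
For a positive share vector $\pp$, let $\ff_i=D_i(\pp_i)$ and define
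\[
\gap(\pp)=\sum_{(i,j)}p_{ij}\,(f_{ij}-f^*_{ij}).
\]
The gap is zero exactly when $\pp$ supports $\ff^*$. In general, $\ff^*$ falls short of the optima in Definition~\ref{def:rb} by at most $M\gap(\pp)$ in total. By \eqref{eq:lin} with $b=p_{ij}$, the players' gains from unilateral deviations at $\ff$ sum to at most $2M\gap(\pp)$.

The \emph{discounted dynamics} has parameters $\sigma,\gamma\in(0,1)$ and $N\in\mathbb{N}$, and uses
\[
H(d)=\frac12+\frac{d}{2(\sigma+|d|)},\qquad \rho=H(-1).
\]
It starts from any share vector $\pp^1$ with entries in $[\rho,1-\rho]$. In phase $\tau$, each player proposes $D_i(\pp_i^\tau)$ for $N$ rounds of noisy comparisons. Let $\hat h_{ij}$ be the average of $b_{ij}$ over the phase, clipped to $[\rho,1-\rho]$. Then $\pp^{\tau+1}=(1-\gamma)\pp^\tau+\gamma\hat{\bm h}$.

\begin{theorem}\label{thm:rate}
For $\eps\in(0,1)$ there are $\sigma,\gamma,N$ and $T_0$, depending only on $\eps$, $\Delta$ and $M/\mu$, such that in every game satisfying the assumptions of this subsection,
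\[
\frac1T\sum_{\tau\le T}\mathbb{E}\,\gap(\pp^\tau)\le\eps|E|\qquad\text{for all }T\ge T_0 .
\]
The number of rounds is $NT_0=O(\Delta^2(M/\mu)^4\eps^{-13})$.
\end{theorem}

The proof returns to the total slack, which \citet{LLMS18} showed to be non-increasing under best responses. When all endowments are proposed in full, the total slack is the sum of $|f_{ij}-f_{ji}|$ over the edges. We show that a perturbed version of this sum decreases at a definite rate. We have not tried to optimize the exponents.

\section{Properties of the Selected Equilibrium}\label{sec:prop}

This section gives a second justification of risk balance, which involves no learning, and then bounds the welfare of risk-balanced allocations.

\subsection{Stability under Trembles}\label{sec:trembles}

Let $0<\sigma<\min_i\beta_i$. A \emph{tremble of size $\sigma$} is a family of independent random vectors $\bm\xi_i\in\mathbb{R}_{\ge0}^{\CN_i}$, one for each player, such that $\sum_j\xi_{ij}\le\sigma$ and no $\xi_{ij}$ has an atom. In the \emph{trembling game}, player $i$ chooses $\bm g_i\ge0$ with $\sum_jg_{ij}\le\beta_i-\sigma$ before the trembles are drawn. Her proposal is $\bm F_i=\bm g_i+\bm\xi_i$, and she maximizes expected utility.

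\begin{theorem}[Selection by Trembles]\label{thm:tremble}
Every trembling game has a Nash equilibrium. For every game and every $\eps>0$ there is $\sigma_0>0$ with the following property. For every tremble of size at most $\sigma_0$ and every pure or mixed Nash equilibrium of the trembling game, there is a risk-balanced allocation $\xx$ such that $\|\bm F^*-\xx\|_\infty\le\eps$ almost surely. In a nondegenerate game, $\xx=\xx^\star$.
\end{theorem}

In particular, every game has a risk-balanced allocation. The intuition is that raising a proposal pays only in the event that it is the lower one. The probabilities $\Pr[F_{ij}<F_{ji}]$ therefore act as weights in the first-order conditions, and they form a share vector whatever the trembles are. The proof is in Appendix~\ref{app:prop}.

\subsection{Price of Anarchy}\label{sec:poa}

We say that a game has \emph{asymmetry at most $\kappa$}, where $\kappa\ge1$, if $v_{ij}(a)\le\kappa\,v_{ji}(a)$ for all arcs and all $a\ge0$. Nash equilibria can have zero welfare even when $\kappa=1$.

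\begin{theorem}\label{thm:poa}
In a game with asymmetry at most $\kappa$, every risk-balanced allocation $\xx$ has $SW(\xx)\ge OPT/\kappa$, and the reciprocation dynamics satisfies
\[
\frac1T\sum_{t\le T}SW(\ff(t))\ \ge\ \frac{OPT}{\kappa}-\frac2T\sum_i\Reg_i(T).
\]
The factor $\kappa$ cannot be improved, even for nondegenerate games with three players.
\end{theorem}

\begin{proof}
Any convex combination of $v_{ij}(a)$ and $v_{ji}(a)$ lies between $\frac1{1+\kappa}$ and $\frac\kappa{1+\kappa}$ times their sum. So for every share vector $\pp$ and allocation $\yy$,
\begin{equation}\label{eq:sandwich}
\frac{SW(\yy)}{1+\kappa}\le\sum_{(i,j)}p_{ij}v_{ij}(y_{ij})\le\frac{\kappa\,SW(\yy)}{1+\kappa}.
\end{equation}
Let $\yy$ be an optimal allocation. If $\pp$ supports $\xx$, the middle sum is at least as large at $\xx$ as at $\yy$. This gives $\kappa\,SW(\xx)\ge OPT$.

For the dynamics, $\bm b(t)$ is a share vector, and $f_{ij}(t)=f^*_{ij}(t)$ whenever $b_{ij}(t)>0$. Summing the second inequality of Lemma~\ref{lem:regret} over the players and using \eqref{eq:sandwich}, we get
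\[
\frac{\kappa}{1+\kappa}\sum_{t\le T}SW(\ff(t))\ge\frac{T\cdot OPT}{1+\kappa}-\sum_i\Reg_i(T).
\]
The stated bound follows because $(1+\kappa)/\kappa\le2$.

For tightness, join a player $0$ with endowment $1$ to players $1$ and $2$ with endowments $2$ and $4$. For $r,\theta\in(0,1)$ let
\[
v_{01}(a)=\kappa a^\theta,\quad v_{10}(a)=a^\theta,\quad v_{02}(a)=r\kappa a^\theta,\quad v_{20}(a)=r\kappa^2a^\theta .
\]
Players $1$ and $2$ always have time left, so their shares vanish and $p_{01}=p_{02}=1$. Hence $x^\star_{01}+x^\star_{02}=1$ and $x^\star_{02}/x^\star_{01}=r^{1/(1-\theta)}$. As $\theta\to1$ we get $SW(\xx^\star)\to1+\kappa$, while $OPT\ge r\kappa(1+\kappa)$. Now let $r\to1$.\qed
\end{proof}

In a nondegenerate game the limiting welfare does not depend on the initial counts. So the average Price of Anarchy \citep{PP16} of the reciprocation dynamics equals $OPT/SW(\xx^\star)\le\kappa$, for every distribution of initial counts.

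\begin{corollary}
Suppose that there are $\alpha_i>0$ with $\alpha_iv_{ij}=\alpha_jv_{ji}$ on all arcs. Then, for all endowments, the only risk-balanced allocation is the maximizer of $\sum_i\alpha_iu_i$. In particular it is Pareto efficient.
\end{corollary}

\begin{proof}
Multiplying the utility of each player $i$ by $\alpha_i$ does not affect risk balance, and gives a game with $\kappa=1$. The maximizing allocation is unique by strict concavity.\qed
\end{proof}

This covers the global ranking model of \citet{LLMS18} with $u_{ij}=u_{ji}$. There one takes $\alpha_i=R(i)\sum_{k\in\CN_i}R(k)$, where $R$ is the ranking, and $\sum_i\alpha_iu_i$ is their potential function.

\section{Conclusion}\label{sec:concl}

Nash equilibrium places no restriction on the outcome of the resource allocation game. For strictly increasing, strictly concave, differentiable utilities and nondegenerate games, we have shown that a no-regret rule and vanishing trembles select the same single allocation. Its welfare loss is bounded by the asymmetry of preferences, on networks of any size.

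Our convergence theorems concern one learning rule and its variants, used by all players. They do not apply to best-response dynamics, and they leave open the unimodality conjecture of \citet{LLMS18} for that dynamics. Theorem~\ref{thm:main} comes with no rate, and Theorem~\ref{thm:rate} bounds the gap and not the distance to $\xx^\star$. We also do not know whether the noiseless dynamics converges in degenerate games. Finally, our proofs use the fact that every meeting has two participants. It would be interesting to know what is selected when larger groups meet.

\newpage
\appendix

\section{Missing Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:subs}}

If $y_j>0$, then \eqref{eq:kkt} gives $c_{ij}(y_j)=\omega_j/\lambda$, while $c_{ij}(y'_j)\ge\omega'_j/\lambda'$ always holds. Since $c_{ij}$ is strictly increasing,
\begin{equation}\label{eq:ratio}
\omega_j/\lambda\le\omega'_j/\lambda'\quad\Longrightarrow\quad y_j\le y'_j ,
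\end{equation}
and the conclusion is strict if the hypothesis is strict and $y_j>0$. The same holds with the two vectors exchanged. Recall also that $\sum_jy_j=\sum_jy'_j=\beta_i$.

(a) If $\lambda>\lambda'$, then \eqref{eq:ratio} gives $\yy\le\yy'$, strictly wherever $y_j>0$. This contradicts the equality of the sums.

(b) By (a), $\omega'_j/\lambda'\le\omega_j/\lambda$. Apply \eqref{eq:ratio}.

(c) By \eqref{eq:ratio}, $\yy\le\yy'$, so $\yy=\yy'$. If $y_j>0$, both weights equal $\lambda c_{ij}(y_j)$.

(d) Suppose that $\lambda\le\lambda'$. If $s_j<1$, then $\omega'_j\le\omega_j$, and so $y'_j\le y_j$. Therefore $\sum_js_j(y'_j-y_j)=\sum_j(s_j-1)(y'_j-y_j)\ge0$. If $\lambda>\lambda'$, exchange the two vectors and replace each $s_j$ by $-s_j$.\qed

\section{Missing Proofs of Section~\ref{sec:conv}}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:regret}}

The first inequality follows from \eqref{eq:lin} and its equality case. For the second, put
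\[
\Psi_0(\yy)=\sum_jP_{ij}(1)v_{ij}(y_j),\qquad \Psi_t(\yy)=\sum_jb_{ij}(t)v_{ij}(y_j)\quad(t\ge1).
\]
Then $\ff_i(t+1)$ maximizes $\Psi_0+\dots+\Psi_t$. Induction on $T$ gives $\sum_{t=0}^T\Psi_t(\ff_i(t+1))\ge\sum_{t=0}^T\Psi_t(\yy)$ for all $\yy\in\CF_i$. Hence
\[
\sum_{t=1}^T\big(\Psi_t(\yy)-\Psi_t(\ff_i(t))\big)\le\Psi_0(\ff_i(1))+\sum_{t=1}^T\big(\Psi_t(\ff_i(t+1))-\Psi_t(\ff_i(t))\big).
\]
Fix $\eps>0$. Each map $\om\mapsto v_{ij}(D_{ij}(\om))$ is scale invariant and is uniformly continuous on the unit simplex. Since counts change by at most one per round, there is a constant $C$ such that the $t$-th term of the last sum is at most $\eps$ whenever $\|\bm P_i(t)\|_1\ge C$. Over the remaining rounds, the norms $\|\bm b_i(t)\|_1$ sum to at most $C+|\CN_i|$, so these rounds contribute at most $(C+|\CN_i|)\max_jv_{ij}(\beta_i)$. The right side is thus at most $\eps T+C_\eps$, where $C_\eps\ge0$ depends only on $\eps$ and the data of player $i$. Take $\Reg_i(T)=\inf_{\eps>0}(\eps T+C_\eps)$.\qed

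\subsection{Proof of Lemma~\ref{lem:limit}}

The sequence $\pp(t)$ is bounded, so its set $K$ of limit points is nonempty and compact, and $\ov p_{ij}=\limsup_tp_{ij}(t)$. Since counts change by at most one per round, there is a constant $C$ with
\begin{equation}\label{eq:slow}
\|\pp(t)-\pp(s)\|_\infty\le C\,(t-s)/t\qquad(1\le s\le t).
\end{equation}
Let $\qq\in K$, and choose $t_k\to\infty$ with $\pp(t_k)\to\qq$.

\emph{(S1).} Let $\qq_j=0$. Then $q_{ij}=1$ for all $i\in\CN_j$, so $D_i$ is continuous at $\qq_i$. Suppose that $\sum_iD_{ij}(\qq_i)>\beta_j$. By \eqref{eq:slow} there is $\eps>0$ such that, for large $k$, we have $\sum_if_{ij}(s)>\beta_j$ in all rounds $s\in[(1-\eps)t_k,t_k]$. In each of these rounds some neighbor $i$ has $f_{ij}(s)>f_{ji}(s)$, and so $b_{ji}(s)=1$. Hence $\|\bm P_j(t_k)\|_1\ge\eps t_k-1$, which contradicts $\qq_j=0$.

\emph{(S2).} Let $q_{ij}=\ov p_{ij}>0$ and $\qq_j\ne0$. The count $P_{ij}(t)$ is unbounded. So for large $k$ there is a last round $s_k<t_k$ with $b_{ij}(s_k)>0$, and $s_k\to\infty$. We have
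\[
(\ov p_{ij}+o(1))\,t_k=P_{ij}(t_k)\le P_{ij}(s_k)+1\le(\ov p_{ij}+o(1))\,s_k .
\]
Thus $s_k/t_k\to1$, and $\pp(s_k)\to\qq$ by \eqref{eq:slow}. Since $f_{ij}(s_k)\le f_{ji}(s_k)$, continuity of demand gives $D_{ij}(\qq_i)\le D_{ji}(\qq_j)$.\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $A=\{i:\ov\pp_i\ne0\}$ and $B=\{i:\un\pp_i\ne0\}$, so that $B\subseteq A$. Since $\ov p_{ij}+\un p_{ji}=1$, every arc $(i,j)$ has $i\in A$ or $j\in B$. We may therefore define
\[
y_{ij}=\begin{cases}D_{ij}(\ov\pp_i)&\text{if }i\in A,\\ D_{ji}(\un\pp_j)&\text{if }i\notin A,\end{cases}
\qquad
z_{ji}=\begin{cases}D_{ji}(\un\pp_j)&\text{if }j\in B,\\ D_{ij}(\ov\pp_i)&\text{if }j\notin B.\end{cases}
\]
By definition, $y_{ij}=z_{ji}$ whenever $i\notin A$ or $j\notin B$.

\medskip\noindent\emph{Step 1: inequalities at a peak.}
Let $i\in A$ and $y_{ij}>0$, so that $\ov p_{ij}>0$. Let $\qq$ be any point of $K$ with $q_{ij}=\ov p_{ij}$, and hence $q_{ji}=\un p_{ji}$. If $j\in B$, then (S2) and Lemma~\ref{lem:subs}(b) give
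\begin{equation}\label{eq:c1}
y_{ij}\le D_{ij}(\qq_i)\le D_{ji}(\qq_j)\le z_{ji}.
\end{equation}
If $j\notin B$, then $q_{ji}=0$. In this case $\qq_j=0$, because otherwise the same reasoning would give $0<y_{ij}\le D_{ji}(\qq_j)=0$. So $q_{kj}=1=\ov p_{kj}$ for all $k\in\CN_j$, and Lemma~\ref{lem:subs}(b) and (S1) give
\begin{equation}\label{eq:c2}
y_{kj}\le D_{kj}(\qq_k)\ \text{ for all }k\in\CN_j,\qquad\sum_kD_{kj}(\qq_k)\le\beta_j .
\end{equation}

\medskip\noindent\emph{Step 2: $\yy$ is a circulation.}
By \eqref{eq:c1}, $y_{ij}\le z_{ji}$ on every arc. Also $\sum_kz_{jk}\le\beta_j$ for every $j$. This is clear for $j\in B$. For $j\notin B$ the sum equals $\sum_ky_{kj}$, which is either zero or bounded by \eqref{eq:c2}.

Next, $\sum_jz_{ij}\le\sum_jy_{ij}$ for every $i$. For $i\in A$ this holds because the right side is $\beta_i$. For $i\notin A$, each neighbor $j$ has $\un p_{ji}=\ov p_{ji}=1$, and Lemma~\ref{lem:subs}(b) gives $z_{ij}=D_{ji}(\ov\pp_j)\le D_{ji}(\un\pp_j)=y_{ij}$.

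Summing over all arcs, the total of $\yy$ is at most the total of $\bm z$, which is at most the total of $\yy$. Hence
\begin{equation}\label{eq:circ}
y_{ij}=z_{ji}\ \text{ on all arcs},\qquad \sum_jy_{ij}=\sum_jy_{ji}\le\beta_i\ \text{ for all }i,
\end{equation}
and both sums equal $\beta_i$ when $i\in A$.

\medskip\noindent\emph{Step 3: players whose price varies meet only each other.}
Put $\ov\lambda_i=\lambda_i(\ov\pp_i)$ and $\un\lambda_i=\lambda_i(\un\pp_i)$. By Lemma~\ref{lem:subs}(a), $\un\lambda_i\le\lambda_i(\qq_i)\le\ov\lambda_i$ for all $\qq\in K$. By \eqref{eq:kkt} and \eqref{eq:circ}, we have $\ov p_{ij}\le\ov\lambda_ic_{ij}(y_{ij})$ and $\un p_{ji}\le\un\lambda_jc_{ji}(y_{ij})$, with equality if $y_{ij}>0$. (For $i\notin A$ the first relation reads $0=0$, and so does the second for $j\notin B$.) Adding them, on every arc
\begin{equation}\label{eq:edge}
\ov\lambda_i\,c_{ij}(y_{ij})+\un\lambda_j\,c_{ji}(y_{ij})\ge1,\qquad\text{with equality if }y_{ij}>0 .
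\end{equation}
Let $S=\{i:\un\lambda_i<\ov\lambda_i\}$, a subset of $A$. Consider an arc with $i\in S$ and $j\notin S$. If $y_{ij}>0$ and $y_{ji}\le y_{ij}$, then \eqref{eq:edge} for the arcs $(j,i)$ and $(i,j)$ gives
\[
1\le\ov\lambda_jc_{ji}(y_{ji})+\un\lambda_ic_{ij}(y_{ji})
<\un\lambda_jc_{ji}(y_{ij})+\ov\lambda_ic_{ij}(y_{ij})=1,
\]
which is absurd. So $y_{ij}\le y_{ji}$, with equality only if both vanish. By \eqref{eq:circ}, the total of $\yy$ on arcs leaving $S$ equals its total on arcs entering $S$. Hence $\yy$ vanishes on all these arcs.

\medskip\noindent\emph{Step 4: $S$ is empty.}
Suppose not. Pick $i_0\in S$, a neighbor $j_0$ with $y_{i_0j_0}>0$, and $\qq\in K$ with $q_{i_0j_0}=\ov p_{i_0j_0}$. By Step 3, $j_0\in S$. The sets
\[
I=\{i\in S:\lambda_i(\qq_i)=\ov\lambda_i\},\qquad J=\{j\in S:\lambda_j(\qq_j)=\un\lambda_j\}
\]
are disjoint. We claim that for every arc with $i,j\in S$ and $y_{ij}>0$,
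\begin{equation}\label{eq:equiv}
i\in I\iff q_{ij}=\ov p_{ij}\iff j\in J .
\end{equation}

If $i\in I$, then $\qq_i\ne0$ because $\ov\lambda_i>0$, and Lemma~\ref{lem:subs}(c) gives $q_{ij}=\ov p_{ij}$. If $j\in J\cap B$, the same lemma gives $q_{ji}=\un p_{ji}$, because $z_{ji}=y_{ij}>0$. If $j\in J\setminus B$, then $\lambda_j(\qq_j)=0$, so $\qq_j=0$ and again $q_{ji}=\un p_{ji}$. In both cases $q_{ij}=\ov p_{ij}$.

Conversely, let $q_{ij}=\ov p_{ij}$, so that Step 1 applies. If $j\in B$, then \eqref{eq:circ} makes \eqref{eq:c1} a chain of equalities. By \eqref{eq:kkt}, $\lambda_j(\qq_j)=\un p_{ji}/c_{ji}(z_{ji})=\un\lambda_j$, so $j\in J$. If $j\notin B$, then $\qq_j=0$ by Step 1, so $j\in J$. In this case $\sum_ky_{kj}=\beta_j$ because $j\in S\subseteq A$, and so all inequalities in \eqref{eq:c2} are equalities. In both cases $D_{ij}(\qq_i)=y_{ij}$. Therefore $\lambda_i(\qq_i)=\ov p_{ij}/c_{ij}(y_{ij})=\ov\lambda_i$, and $i\in I$. This proves \eqref{eq:equiv}.

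In particular $i_0\in I$ and $j_0\in J$. By \eqref{eq:equiv} and Step 3, an arc with $y_{ij}>0$ starts in $I$ if and only if it ends in $J$. Since $I,J\subseteq A$,
\[
\sum_{i\in I}\beta_i=\sum_{i\in I}\sum_jy_{ij}=\sum_{j\in J}\sum_iy_{ij}=\sum_{j\in J}\beta_j .
\]
On a steep edge, \eqref{eq:edge} forces $\yy$ to be positive in both directions. So a steep edge with an end in $I\cup J$ joins $I$ to $J$. Thus $I,J$ is a tied pair, contrary to nondegeneracy.

\medskip\noindent\emph{Step 5: conclusion.}
A player in $A\setminus B$ would belong to $S$, so $A=B$. Hence $\{i:\qq_i\ne0\}=A$ for all $\qq\in K$. For $i\in A$ and $\qq\in K$, the vectors $\un\pp_i\le\qq_i\le\ov\pp_i$ have the same price, so Lemma~\ref{lem:subs}(c) gives $\bm z_i=D_i(\qq_i)=\yy_i$. With \eqref{eq:circ}, this gives $y_{ij}=z_{ij}=y_{ji}$ for $i\in A$. Every edge has an end in $A$, so $\yy$ is symmetric, and it is feasible by \eqref{eq:circ}. Every $\qq\in K$ supports it, since $\qq_i=0$ for $i\notin A$.\qed

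\subsection{Proof of Lemma~\ref{lem:slack}}

If $\bm P_j(t)$ stays bounded, then for each $i$ we have $f_{ji}(t)<f_{ij}(t)$ in only finitely many rounds, and we are done. Otherwise put $\Lambda(t)=\lambda_j(\bm P_j(t))$. It is non-decreasing by Lemma~\ref{lem:subs}(a). It tends to infinity, because $P_{ji}(t)\le\Lambda(t)c_{ji}(\beta_j)$ for all $i$ by \eqref{eq:kkt}.

Fix $i$ and $\eps>0$, and choose $t_0$ such that $f_{ij}(t)\le x_{ij}+\eps$ for $t\ge t_0$. If $s\ge t_0$ and $b_{ji}(s)>0$, then $f_{ji}(s)\le x_{ij}+\eps$, and so $P_{ji}(s)\le\Lambda(s)c_{ji}(x_{ij}+\eps)$. Considering the last such round before $t$, if there is one, we get
\[
P_{ji}(t)\le\max\big\{P_{ji}(t_0),\ \Lambda(t)\,c_{ji}(x_{ij}+\eps)+1\big\}\qquad(t\ge t_0).
\]
Whenever $f_{ji}(t)>0$, it follows that $c_{ji}(f_{ji}(t))=P_{ji}(t)/\Lambda(t)\le c_{ji}(x_{ij}+\eps)+o(1)$. As $\eps$ was arbitrary, $\limsup_tf_{ji}(t)\le x_{ij}$ for every $i$. Player $j$ proposes all of her endowment, so
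\[
\liminf_tf_{ji}(t)\ge\beta_j-\sum_{k\ne i}x_{kj}\ge x_{ij}.
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $h_{ij}(t)=H(f_{ji}(t)-f_{ij}(t))$. These numbers lie in $[\rho,1-\rho]$, where $\rho=H(-\max_i\beta_i)>0$. By the strong law for bounded martingale differences, almost surely $P_{ij}(t)=\sum_{s\le t}h_{ij}(s)+o(t)$ on all arcs. Fix such an outcome, and let $\ov p_{ij}$ and $\un p_{ij}$ be the upper and lower limits of $p_{ij}(t)$. They lie in $[\rho,1-\rho]$, and $\ov p_{ij}+\un p_{ji}=1$.

Fix an arc and $\eps>0$. The sums $\sum_{s\le t}(h_{ij}(s)-\ov p_{ij}+\eps)$ are unbounded above, so they reach a new positive maximum at infinitely many times $t$. At these times $h_{ij}(t)>\ov p_{ij}-\eps$ and $p_{ij}(t)\ge\ov p_{ij}-\eps-o(1)$. Letting $\eps\to0$, we obtain a limit point $\qq$ of $\pp(t)$ with
\[
q_{ij}=\ov p_{ij}\le H\big(D_{ji}(\qq_j)-D_{ij}(\qq_i)\big).
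\]
Lemma~\ref{lem:subs}(b) now gives
\begin{equation}\label{eq:noisy}
H^{-1}(\ov p_{ij})\le D_{ji}(\un\pp_j)-D_{ij}(\ov\pp_i).
\end{equation}
Sum \eqref{eq:noisy} over all arcs. The right sides sum to $\sum_j\beta_j-\sum_i\beta_i=0$. On the left, each edge contributes $H^{-1}(\ov p_{ij})-H^{-1}(\un p_{ij})\ge0$. Hence $\ov\pp=\un\pp$, and \eqref{eq:noisy} is an equality on every arc. So $\pp(t)$ converges to a positive solution of \eqref{eq:fix}, and the proposals converge to its demands.

Given two positive solutions of \eqref{eq:fix}, let $\ov\pp$ and $\un\pp$ be their coordinatewise maximum and minimum. For each arc, take $\qq$ to be a solution that attains the maximum. Then \eqref{eq:noisy} holds again, and the same summation shows that the solutions coincide.

For the last statement, pass to a subsequence along which $\pp^{H_k}\to\pp$ and the corresponding proposals converge to some $\ff$. Each $\ff_i$ is optimal for $\pp_i$, by continuity of the objective. If $f_{ij}>f_{ji}$, then \eqref{eq:fix} gives $p_{ij}=0$. Since $f_{ij}>0$, this forces $\pp_i=0$. So $\ff^*_i=\ff_i$ whenever $\pp_i\ne0$, and $\pp$ supports $\ff^*$.\qed

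\subsection{Proof of Theorem~\ref{thm:rate}}

Let $m=2|E|$ be the number of arcs, and set
\[
\sigma=\frac{\eps}{11},\quad L=\frac{16\sqrt\Delta\,M}{\sigma\mu},\quad\gamma=\frac{\sigma^3}{L^2},\quad
N=\Big\lceil\frac{L^2}{\sigma^4}\Big\rceil,\quad T_0=\Big\lceil\frac1{\sigma^2\gamma}\Big\rceil .
\]
Then $NT_0$ is as stated. By \eqref{eq:regular}, $M\ge\mu$, so $L\ge1$. Direct calculation gives $\rho\ge\sigma/4$, $\sigma/8\le H'\le1/\sigma$ on $[-1,1]$, and $dH(-d)\le\sigma/2$ for $d\ge0$.

All share vectors below have entries in $[\rho,1-\rho]$. For such a vector define
\begin{gather*}
d_{ij}(\pp)=D_{ji}(\pp_j)-D_{ij}(\pp_i),\qquad a_{ij}(\pp)=H(d_{ij}(\pp))-p_{ij},\\
r_{ij}(\pp)=d_{ij}(\pp)-H^{-1}(p_{ij}),\qquad \Phi(\pp)=\|\bm r(\pp)\|_1\le2m .
\end{gather*}
The first three quantities change sign when the arc is reversed. Moreover $a_{ij}$ has the same sign as $r_{ij}$, and $|a_{ij}|\le\min\{1,|r_{ij}|/\sigma\}$.

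\medskip\noindent\emph{A Lipschitz bound.}
Let $\om,\om'$ have entries in $[\rho,1]$ and demands $\yy,\yy'$. Adding the two first-order optimality inequalities gives
\[
\sum_j\big(\omega_jv'_{ij}(y_j)-\omega'_jv'_{ij}(y'_j)\big)(y'_j-y_j)\le0 .
\]
By \eqref{eq:regular} and the Cauchy--Schwarz inequality, $\rho\mu\|\yy-\yy'\|_2\le M\|\om-\om'\|_2$. So $D_i$ is $(L/4)$-Lipschitz in both $\ell_1$ and $\ell_\infty$. Since $H^{-1}$ is $(8/\sigma)$-Lipschitz on $[\rho,1-\rho]$, the map $\bm r$ is $L$-Lipschitz in both norms.

\medskip\noindent\emph{One phase.}
Condition on $\pp=\pp^\tau$, and write $\bm a=\bm a(\pp)$. Let $Z$ be the set of arcs with $|r_{ij}(\pp)|\le L\gamma$. Then $\sum_Z|a_{ij}|\le mL\gamma/\sigma$. Define a share vector $\qq$ by $q_{ij}=p_{ij}$ on $Z$ and $q_{ij}=p_{ij}+\gamma a_{ij}$ elsewhere, and let $s_{ij}$ be the sign of $r_{ij}(\qq)$. Since $\|\qq-\pp\|_\infty\le\gamma$, outside $Z$ this is also the sign of $r_{ij}(\pp)$. Hence $s_{ij}(q_{ij}-p_{ij})=|q_{ij}-p_{ij}|$ on all arcs. By Lemma~\ref{lem:subs}(d) and $s_{ji}=-s_{ij}$,
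\[
\sum_{(i,j)}s_{ij}\big(d_{ij}(\qq)-d_{ij}(\pp)\big)=-2\sum_i\sum_js_{ij}\big(D_{ij}(\qq_i)-D_{ij}(\pp_i)\big)\le0 .
\]
Also $s_{ij}(H^{-1}(q_{ij})-H^{-1}(p_{ij}))\ge\sigma|q_{ij}-p_{ij}|$. Therefore
\[
\Phi(\qq)=\sum_{(i,j)}s_{ij}r_{ij}(\qq)\le\Phi(\pp)-\sigma\|\qq-\pp\|_1\le\Phi(\pp)-\sigma\gamma\|\bm a\|_1+mL\gamma^2 .
\]
Since $H(d_{ij}(\pp))\in[\rho,1-\rho]$, clipping does not increase the sampling error, so $\mathbb{E}|\hat h_{ij}-H(d_{ij}(\pp))|\le1/\sqrt N$. Thus $\mathbb{E}\|\pp^{\tau+1}-\qq\|_1\le\gamma m(L\gamma/\sigma+1/\sqrt N)$. With the Lipschitz bound, this gives
\begin{align*}
\mathbb{E}\,\Phi(\pp^{\tau+1})&\le\Phi(\pp)-\sigma\gamma\|\bm a\|_1+m\gamma\Big(\frac{2L^2\gamma}{\sigma}+\frac{L}{\sqrt N}\Big)\\
&\le\Phi(\pp)-\sigma\gamma\|\bm a\|_1+3m\gamma\sigma^2 .
\end{align*}

\medskip\noindent\emph{Summation.}
Adding these inequalities over $T\ge T_0$ phases, we obtain
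\[
\frac1T\sum_{\tau\le T}\mathbb{E}\|\bm a(\pp^\tau)\|_1\le\frac{2m}{\sigma\gamma T}+3m\sigma\le5m\sigma .
\]
The term of $\gap(\pp)$ for the arc $(i,j)$ is $(H(d_{ij})-a_{ij})\max\{-d_{ij},0\}$, which is at most $\sigma/2+|a_{ij}|$. So the average expected gap is at most $\frac{11}2m\sigma=\eps|E|$.\qed

\section{Missing Proofs of Section~\ref{sec:prop}}\label{app:prop}

\subsection{Proof of Theorem~\ref{thm:tremble}}

A game with compact convex strategy sets, and continuous payoffs that are concave in each player's own strategy, has a pure Nash equilibrium \citep{Ros65}. The trembling game is of this kind.

Fix a tremble of size $\sigma$ and a possibly mixed equilibrium. The variable $\xi_{ij}$ is atomless and is independent of $g_{ij}$ and $F_{ji}$, so ties have probability zero. Hence $p_{ij}=\Pr[F_{ij}<F_{ji}]$ defines a share vector. The payoff that $i$ obtains from $j$ by choosing $g_{ij}=a$ is concave in $a$, with derivative
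\[
\psi_{ij}(a)=\mathbb{E}\big[v'_{ij}(a+\xi_{ij})\,\mathbf 1\{a+\xi_{ij}<F_{ji}\}\big].
\]
At $a=0$ this is the right derivative, possibly infinite. If $a<a'$ and $\psi_{ij}(a')>0$, then $\psi_{ij}(a)>\psi_{ij}(a')$.

Let $\lambda_i\ge0$ be a Lagrange multiplier for the budget of player $i$. Each of her best responses satisfies $\psi_{ij}(g_{ij})\le\lambda_i$, with equality if $g_{ij}>0$. Put $A=\{i:\lambda_i>0\}$.

If $i\notin A$, then $\psi_{ij}(g_{ij})=0$ for all $j$ at each best response, and so $\pp_i=0$. In particular, every edge has an end in $A$.

If $i\in A$, her best response $\bm g_i$ is unique, because $\psi_{ij}$ is strictly decreasing where it is positive. So she plays a pure strategy, and $\sum_jg_{ij}=\beta_i-\sigma$. Since $0\le\xi_{ij}\le\sigma$, the first-order conditions give
\begin{equation}\label{eq:foc}
p_{ij}\le\lambda_ic_{ij}(g_{ij}+\sigma)\ \text{ for all }j,\qquad
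p_{ij}\ge\lambda_ic_{ij}(g_{ij})\ \text{ if }g_{ij}>0 .
\end{equation}
We claim that, almost surely,
\begin{equation}\label{eq:close}
|F^*_{ij}-g_{ij}|\le\sigma\qquad\text{for all }i\in A,\ j\in\CN_i .
\end{equation}
Since $g_{ij}\le F_{ij}\le g_{ij}+\sigma$, it suffices to show that $F_{ji}\ge g_{ij}-\sigma$. This is trivial if $g_{ij}=0$. If $j\notin A$, it holds because $p_{ji}=0$. If $j\in A$ and $g_{ij}>0$, then $p_{ij}>0$ by \eqref{eq:foc}, which forces $g_{ij}<g_{ji}+\sigma\le F_{ji}+\sigma$.

Now suppose that the theorem fails for some $\eps$. Take a sequence of trembles with $\sigma\to0$, and equilibria that violate the conclusion. Pass to a subsequence on which $A$ is constant. For $i\in A$, some $g_{ij}$ is at least $(\beta_i-\sigma)/|\CN_i|$, so $\lambda_i$ stays bounded by \eqref{eq:foc}. We may therefore assume that $\pp$ converges, and that $\bm g_i$ and $\lambda_i$ converge for $i\in A$.

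The random vector $\bm F^*$ is always an allocation, and every edge has an end in $A$. So by \eqref{eq:close} there is an allocation $\xx$ such that $\bm g_i\to\xx_i$ for $i\in A$, and the essential supremum of $\|\bm F^*-\xx\|_\infty$ tends to zero. For $i\in A$ we have $\sum_jx_{ij}=\beta_i$, and \eqref{eq:foc} becomes \eqref{eq:kkt} in the limit. For $i\notin A$ the limiting shares vanish. Hence the limit of $\pp$ supports $\xx$, so $\xx$ is risk-balanced. This contradicts the choice of the sequence. In a nondegenerate game, $\xx^\star$ is the only risk-balanced allocation by Theorem~\ref{thm:main}.\qed

\end{document}
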